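# The price of the SPARSEVA constraint relative to convex penalized estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPARSEVA minimizes a regularizer over the parameters whose least squares cost is within a factor $1+\epsilon_N$ of its minimum. We ask what is lost, relative to penalized estimation, when $\epsilon_N$ is fixed in advance but the convex regularizer is free. For Gaussian linear regression with $n$ parameters and $N$ samples, the answer is a constant factor and an explicit additive floor. Every convex penalized estimate, even one tuned by an oracle, is matched in prediction risk by a SPARSEVA estimate at all parameter values simultaneously, and no convex regularizer avoids the floor. For large $N$, the floor is at least of order $\sqrt n$ under each of the three usual validation criteria, while its minimum is asymptotic to $\frac12\ln n$. No fixed convex penalty can match SPARSEVA in return. For sparse regression we give an explicit norm that does not involve the noise variance.

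## 1 Introduction

A regularized estimate can be posed in two ways. One may add a weighted penalty to a cost function, or minimize a regularizer subject to a bound on the cost. SPARSEVA [2] takes the second route and sets the bound by a validation criterion, so that no weight has to be tuned.

The two forms generate the same path of solutions. However, as Ha, Welsh, Rojas and Wahlberg [1] point out, the correspondence between their tuning parameters depends on the data, so guarantees do not transfer from one form to the other. They adapt the framework of [3] to SPARSEVA. Their bound for sparse regression contains a term of order $n/N$, which is the order of the least squares error.

Other work also suggests that a constraint on the residual is costly. Berk, Plan and Yilmaz [4] show that residual-constrained $l_1$ denoising of very sparse vectors misses the minimax risk by an unbounded factor, whatever the radius. Oracle inequalities for residual-based stopping of linear methods carry a remainder of order $\sqrt n$ [5]; see also [6]. These works keep the regularization method fixed. The choice of a best convex regularizer is studied in [7], for noiseless recovery.

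Here we compare the two forms as *classes* of estimates, a question that to our knowledge has not been raised. We show that a single value of $\epsilon_N$, depending only on $n$ and $N$, lets SPARSEVA match every convex penalized estimate up to a constant factor and an additive $O(\ln n)$. We also determine the unavoidable additive term for every $\epsilon_N$. The construction transports the distribution of the data to that of the noise. Transport towards the distribution of the signal has been used for denoising in [8].

Section 2 states the problem and Section 3 introduces the objects used to solve it. Section 4 contains the general results, and Section 5 treats sparse regression. The validation criteria are evaluated in Section 6, and Section 7 concludes.

### 1.1 Notation

- $\|\cdot\|$ is the Euclidean norm, $B(y,r)$ is the closed ball, and $t_+=\max(t,0)$.
- $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$ for a random vector $X$.
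- $\varphi$ is the density of $\mathcal N(0,I_n)$, and $C$ denotes universal constants.

## 2 Problem Formulation

Consider the model
$$Y_N=\Phi_N^T\theta^*+e,\qquad e\sim\mathcal N(0,\sigma_e^2I_N),$$
where $\Phi_N\in\mathbb R^{n\times N}$ is fixed and has rank $n<N$. Regressors independent of $e$, as in an open loop FIR experiment, are covered by conditioning. Let $\mathcal L(\theta)=\|Y_N-\Phi_N^T\theta\|^2/(2N)$, with minimizer $\hat\theta_{NR}$.

A *convex penalized estimate* is
$$\hat\theta_\lambda=\arg\min_\theta\ \{\mathcal L(\theta)+\lambda\mathcal P(\theta)\},\tag{1}$$
where $\lambda>0$ and $\mathcal P$ is proper, closed and convex. A *SPARSEVA estimate* is
$$\hat\theta_{\epsilon_N}\in\arg\min_\theta\ \mathcal R(\theta)\quad\text{s.t.}\quad\mathcal L(\theta)\le(1+\epsilon_N)\mathcal L(\hat\theta_{NR}),\tag{2}$$
where $\epsilon_N>0$ and $\mathcal R:\mathbb R^n\to\mathbb R$ is convex. The choices of $\lambda$, $\mathcal P$ and $\mathcal R$ may depend on $\Phi_N$ and $\sigma_e$, but not on $Y_N$ or $\theta^*$.

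We use the prediction risk
$$\rho(\theta^*)=\sigma_e^{-2}\,\mathbb E\|\Phi_N^T(\hat\theta-\theta^*)\|^2,$$
which equals $n$ for least squares. The risk of (2) is denoted by $\rho_S$. If (2) has several solutions, the worst one is used inside the expectation.

Put $G=(\Phi_N\Phi_N^T)^{1/2}/\sigma_e$, $x=G\theta$, $\mu=G\theta^*$ and $y=G\hat\theta_{NR}$. Then $y=\mu+\xi$ with $\xi\sim\mathcal N(0,I_n)$, and the risk is $\mathbb E\|\hat x-\mu\|^2$. The constraint in (2) becomes
$$x\in B(y,r),\qquad r^2=2N\epsilon_N\mathcal L(\hat\theta_{NR})/\sigma_e^2\sim\epsilon_N\chi^2(N-n),$$
with $r$ independent of $\xi$. All proofs use these coordinates, and treat regularizers and risks as functions of $x$ and $\mu$.

## 3 Definitions and Properties of the Residual and the Regularizer

### 3.1 Residual Map

The estimate (1) is $\hat x=\operatorname{prox}_{\lambda g}(y)$ for a convex function $g$. Both $\hat x$ and the *residual map* $Q(y)=y-\hat x$ are monotone and 1-Lipschitz in $y$. The risk of (1) is $\mathbb E\|Q(\mu+\xi)-\xi\|^2$.

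### 3.2 Floor of a Validation Criterion

Define
$$h(m,r)=(m-r)_+^2+(r^2-m^2)_+,\qquad\Gamma(\epsilon_N)=\mathbb E\,h(\|\xi\|,r).\tag{3}$$
The *floor* $\Gamma$ depends only on $n$, $N$ and $\epsilon_N$. The first term of $h(\|\xi\|,r)$ is the squared distance from $\mu$ to the feasible set. The second is the slack left in the constraint when $\mu$ is feasible.

### 3.3 Transport to the Noise Distribution

Let $\mathcal T$ be the set of 1-Lipschitz maps $T=\nabla V$ with $V:\mathbb R^n\to\mathbb R$ convex. Suppose that $\mu$ is drawn from a finitely supported distribution $\pi$. There is then a unique $T_\pi\in\mathcal T$ such that $T_\pi(\mu+\xi)\sim\mathcal N(0,I_n)$; see Lemma A.1.

### 3.4 Ball Envelope

For a convex $V$ and $a>0$, the *ball envelope* is the convex function
$$V^a(x)=\max_{\|w\|\le a}V(x+w).$$
The same operation appears in sharpness-aware minimization [9]. We use it to turn a residual map $\nabla V$ into a regularizer for (2).

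## 4 Analysis of SPARSEVA with a Free Regularizer

The first theorem shows that SPARSEVA can match any convex penalized estimate, or countably many at once.

**Theorem 4.1.** *Consider finitely or countably many convex penalized estimates, with risks $\rho_j$ and weights $w_j>0$ such that $\sum_jw_j\le1$. Let $\epsilon_N>0$, and let $c_1,c_2,c_3>1$ satisfy $\sum_i1/c_i\le1$. Then there is a convex $\mathcal R$ such that, for every $\theta^*\in\mathbb R^n$,*
$$\rho_S(\theta^*)\le\min_j\Big\{4c_1\rho_j(\theta^*)+2c_2\ln\frac1{w_j}\Big\}+c_3\big\{\Gamma(\epsilon_N)+\max(1,\epsilon_N)\big\}.\tag{4}$$

**Proof.** See Appendix A.3. $\square$

The next theorem shows that both the floor and a multiplicative loss are necessary.

**Theorem 4.2.** *For every convex $\mathcal R$ and every $\epsilon_N>0$:*

*i. $\displaystyle\liminf_{\|\theta^*\|\to\infty}\rho_S(\theta^*)\ge\Gamma(\epsilon_N)$.*

*ii. $\displaystyle\sup_{\theta^*}\rho_S(\theta^*)\ge n+\epsilon_N(N-n)$.*

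*If $\mathcal R$ is coercive, for instance a norm, this holds however ties in (2) are broken.*

**Proof.** See Appendix A.4. $\square$

**Remark 4.1.** For a single estimate the logarithm in (4) vanishes, and either $c_1$ or $c_3$ can be taken arbitrarily close to 1. For example, least squares restricted to a line has risk 1 on that line. If $\Gamma\to\infty$ with $\epsilon_N$ bounded, the two theorems show that the best worst-case risk of SPARSEVA on a line is $(1+o(1))\Gamma(\epsilon_N)$.

SPARSEVA was introduced to avoid tuning, so it should also be compared with a tuned penalty.

**Theorem 4.3.** *Let $\mathcal P$ be any penalty as in (1), and put $\ell(\lambda)=\|\Phi_N^T(\hat\theta_\lambda-\theta^*)\|/\sigma_e$. For every $\epsilon_N>0$ there is a convex $\mathcal R$ such that, for every $\theta^*$,*
$$\rho_S(\theta^*)\le C\,\mathbb E\inf_{\lambda>0}\big\{\ell(\lambda)^2+\ln(2+|\ln\lambda|)\big\}+C\{\ln n+\Gamma(\epsilon_N)+\epsilon_N\}.$$

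**Proof.** See Appendix A.5. $\square$

The infimum is inside the expectation, so the comparison covers cross validation and every other rule for choosing $\lambda$. The last result of this section shows that the roles of (1) and (2) in Theorem 4.1 cannot be exchanged.

**Theorem 4.4.** *There are a coercive convex $\mathcal R$ and a sequence of parameters $\theta_i$ such that, for every $\epsilon_N>0$,*
$$\limsup_i\rho_S(\theta_i)\le\big(\sqrt{\Gamma(\epsilon_N)}+2\big)^2,$$
*while every convex penalized estimate has $\limsup_i\rho(\theta_i)\ge n$.*

**Proof.** See Appendix A.6. $\square$

**Remark 4.2.** Theorems 4.1 and 4.3 are existence results. Their regularizer comes from a fixed point argument, depends on $\sigma_e$, and need not be a norm. The next section avoids these three drawbacks for sparse regression.

## 5 An Explicit Norm for Sparse Regression

Let $n\ge2$. As in [1], let the curvature $\kappa$ be half the smallest eigenvalue of $\Phi_N\Phi_N^T/N$, and let $\theta^*_{[n_\eta+1:n]}$ collect the $n-n_\eta$ entries of $\theta^*$ of smallest magnitude. Let $b^2\ge2\kappa$ be the largest diagonal entry of $\Phi_N\Phi_N^T/N$. Define the norm
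$$\mathcal R(\theta)=\min_{\theta'}\Big\{b\sqrt{2N\ln n}\,\|\theta'\|_1+\sqrt n\,\|\Phi_N^T(\theta-\theta')\|\Big\}.\tag{5}$$
With this norm, (2) is a second order cone program. The construction is related to the square-root Lasso [10]. The proof below uses the distance from the noise to a subdifferential, as in [11].

**Theorem 5.1.** *With the norm (5), for all $\sigma_e$, $\epsilon_N$, $\theta^*$ and $1\le n_\eta\le n$,*
$$\sqrt{\rho_S(\theta^*)}\le\sqrt{\Gamma(\epsilon_N)}+C\Big\{\frac{b^2n_\eta\ln n}{\kappa}+\frac{b\sqrt{N\ln n}}{\sigma_e}\|\theta^*_{[n_\eta+1:n]}\|_1\Big\}^{1/2}.$$

**Proof.** Put $a=\sqrt n$, $s=b\sqrt N/\sigma_e$, $\Lambda=s\sqrt{2\ln n}$ and $g(x)=\Lambda\|G^{-1}x\|_1$. After division by $\sigma_e$, the norm is $\mathcal R(x)=\min_{x'}\{g(x')+a\|x-x'\|\}$. Let $S$ index the $n_\eta$ entries of $\theta^*$ of largest magnitude, and set
$$F=\{\Lambda G^{-1}v:\ \|v\|_\infty\le1,\ v_i=\operatorname{sign}\theta_i^*\text{ for }i\in S\},\qquad\tau=2\Lambda\|\theta^*_{[n_\eta+1:n]}\|_1.$$
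Write $m=\|\xi\|$, $\Delta=(m-r)_+$, $h=h(m,r)$ and $d=\|\hat x-\mu\|$.

Let $\zeta\in F$ with $\|\zeta\|\le a$. Then $\mathcal R(\hat x)\ge\langle\zeta,\hat x\rangle$ and $g(\mu)\le\langle\zeta,\mu\rangle+\tau$. There is a feasible point at distance $\Delta$ from $\mu$, so $\mathcal R(\hat x)\le g(\mu)+a\Delta$. Hence
$$\langle\zeta,\hat x-\mu\rangle\le a\Delta+\tau.\tag{6}$$

Let $D=\max\{\operatorname{dist}(\xi,F),\operatorname{dist}(0,F)\}$, and suppose first that $D\le a/2$. Take $t=\min\{1,(a-D)/m\}$ and $\zeta=t\Pi_F(\xi)+(1-t)\Pi_F(0)$, where $\Pi_F$ is the projection onto $F$. Then $\|\zeta-t\xi\|\le D$ and $\|\zeta\|\le a$. Feasibility and (6) give
$$d^2\le r^2-m^2+2\langle\xi,\hat x-\mu\rangle\le r^2-m^2+2(a\Delta+\tau+Dd)/t.$$

Put $k=a/t-m$, so that $k\ge D/t$. Since $r^2-m^2+2m\Delta=h$ and $\Delta\le\sqrt h$, we obtain $(d-k)^2\le(\sqrt h+k)^2+2\tau/t$. Moreover $k\le(a-m)_++2mD/a$ and $1/t\le1+2m/a$. Therefore
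$$d\le\sqrt h+2(a-m)_++4mD/a+\sqrt{2\tau(1+2m/a)}.\tag{7}$$
If $D>a/2$, then (7) still holds, because $d\le m+r\le\sqrt h+2m$.

Each coordinate of $G\xi$ has variance at most $s^2$, and $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$ for a standard normal $Z$. Choosing $v$ coordinatewise gives
$$\delta^2:=\mathbb E\operatorname{dist}(\xi,F)^2\le\|G^{-1}\|^2s^2\{n_\eta(1+2\ln n)+1\}=\frac{b^2}{2\kappa}\{n_\eta(1+2\ln n)+1\}.$$
By Jensen's inequality, $\operatorname{dist}(0,F)\le\delta$. Gaussian concentration then gives $\|D\|_{L^4}\le C(\delta+1)$. Also $\|m\|_{L^4}\le Ca$ and $\|a-m\|_{L^2}\le\sqrt2$. Taking $L^2$ norms in (7) completes the proof. $\square$

## 6 Evaluation of the Validation Criteria

We now evaluate the floor analytically. The choices considered in [1] are $\epsilon_N=n/N$ (PEC), $2n/N$ (AIC) and $n\ln N/N$ (BIC).

**Proposition 6.1.** *Let $N\ge2n$ and $\omega=N/(N-n)$.*

*i. For AIC, $\Gamma\ge n(1-2n/N)$. For BIC, $\Gamma\ge n\{(1-n/N)\ln N-1\}$.*

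*ii. For PEC, $\Gamma=(1+o(1))\sqrt{n/\pi}$ as $n\to\infty$ with $N/n^{3/2}\to\infty$.*

*iii. As $n\to\infty$, $\inf_{\epsilon_N}\Gamma(\epsilon_N)=(1+o(1))\frac\omega2\ln n$, and this value is attained asymptotically by*
$$\epsilon_N^\star=\frac{n-\sqrt{2\omega n\ln n}}{N-n}.\tag{8}$$

**Proof.** See Appendix A.7. $\square$

**Remark 6.1.** With (8), the terms involving $\epsilon_N$ in Theorems 4.1 and 4.3 are $O(\ln n)$, and Theorem 4.4 separates a risk of $O(\ln n)$ from a risk of $n$. Theorem 4.2(ii) gives a worst-case risk of at least $(2-o(1))n$, against $n$ for least squares. The best multiplicative constant in Theorem 4.1 therefore lies between 2 and 4. We have not determined it.

**Remark 6.2.** For large $n$ and $N\ge2n$, the norm (5) and the choice (8) give
$$\mathbb E\|\hat\theta_{\epsilon_N}-\theta^*\|^2\le C\Big\{\frac{\sigma_e^2b^2n_\eta\ln n}{\kappa^2N}+\frac{\sigma_eb}{\kappa}\sqrt{\frac{\ln n}N}\,\|\theta^*_{[n_\eta+1:n]}\|_1\Big\}.$$
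This has the form of the term $a_1$ in [1, Theorem 5.1]. The term $a_2$ there, of order $n/N$, is absent.

## 7 Conclusion

Fixing the SPARSEVA tolerance in advance costs a constant factor and the floor $\Gamma(\epsilon_N)$, provided the regularizer is chosen accordingly. For long data records, the floors of PEC, AIC and BIC grow polynomially in the model size, and no convex regularizer removes them. The slightly smaller tolerance (8) has a logarithmic floor. With it, SPARSEVA matches every convex penalized estimate, and on some parameter sets it outperforms all of them.

## A Appendix

### A.1 Background knowledge

A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2}$. We also need two lemmas.

**Lemma A.1.** *Let $\pi$ be finitely supported, and let $f_\pi(y)=\sum_i\pi_i\varphi(y-\mu_i)$. There is a unique gradient of a convex function, $T_\pi$, that pushes $f_\pi$ forward to $\varphi$. It is a smooth diffeomorphism of $\mathbb R^n$, and*
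$$0\prec\nabla T_\pi\preceq I,\qquad f_\pi=\varphi(T_\pi)\det\nabla T_\pi.$$

**Proof.** Existence and almost everywhere uniqueness are the Brenier–McCann theorem [12]. Between smooth positive densities on $\mathbb R^n$, this map is a smooth diffeomorphism [15]. Caffarelli's theorem [13], in the form given in [14], states that it is 1-Lipschitz when the source is $e^A\varphi$ with finite second moment, the target is $e^{-W}\varphi$, and $A$ and $W$ are convex. Here $W=0$ and $A(y)=\ln\sum_i\pi_i\exp(\langle\mu_i,y\rangle-\|\mu_i\|^2/2)$. $\square$

**Lemma A.2.** *Let $\mathcal R_k\to\mathcal R$ locally uniformly. Let $d_k$ and $d$ be the largest distances from $\mu$ to their respective minimizers over $B(y,r)$. Then $\limsup_kd_k\le d$ and $d_k\le\|\xi\|+r$. Consequently $\limsup_k\mathbb Ed_k^2\le\mathbb Ed^2$.*

**Proof.** Limit points of minimizers of $\mathcal R_k$ on the compact ball minimize $\mathcal R$ there. The last claim follows from the reverse Fatou lemma, which applies equally to conditional expectations and to random $\mu$. $\square$

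### A.2 Preliminary propositions for Theorem 4.1

The first proposition is deterministic. For $a>0$, put
$$H(m,r)=h(m,r)+\{a-\min(m,r)\}^2.$$

**Proposition A.1.** *Let $T=\nabla V\in\mathcal T$. Every minimizer $\hat x$ of $V^a$ over $B(y,r)$ satisfies*
$$\|y-\hat x-T(y)\|^2\le H(\|T(y)\|,r).$$

**Proof.** Write $U=T(y)$, $m=\|U\|$ and $u=y-\hat x$. By convexity,
$$V^a(\hat x)\ge V(y)+\max_{\|w\|\le a}\langle U,w-u\rangle=V(y)+am-\langle U,u\rangle.$$
Let $u_0$ be the projection of $U$ onto $B(0,r)$. Since $\nabla V$ is 1-Lipschitz, for $\|w\|\le a$,
$$V(y-u_0+w)\le V(y)-\tfrac12m^2+\tfrac12\|U-u_0+w\|^2\le V(y)-\tfrac12m^2+\tfrac12\{(m-r)_++a\}^2.$$
The point $y-u_0$ is feasible, so $V^a(\hat x)\le V^a(y-u_0)$. Combining these inequalities with $\|u\|\le r$ gives
$$\|u-U\|^2\le r^2-2am+\{(m-r)_++a\}^2.$$
The right side equals $(m-r)^2+(a-r)^2$ if $m\ge r$, and $r^2-m^2+(a-m)^2$ otherwise. $\square$

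**Proposition A.2.** *Let $\mu\sim\pi$ be independent of $\xi$, and let $y=\mu+\xi$.*

*i. For every monotone Lipschitz map $Q$, $\ \|T_\pi(y)-\xi\|_{L^2}\le2\|Q(y)-\xi\|_{L^2}$.*

*ii. If $\pi'$ is a finitely supported distribution with $\pi'\ge q\pi$ for some $q>0$, then $\mathbb E\|T_{\pi'}(y)-T_\pi(y)\|^2\le2\ln(1/q)$.*

Part (ii) is a case of a known extension of Talagrand's transport inequality [16]. We include its short proof.

**Proof.** Write $T=T_\pi$, $U=T(y)\sim\mathcal N(0,I_n)$ and $W=Q\circ T^{-1}$. The field $W$ is locally Lipschitz, and $W(U)$ is square integrable. The symmetric part of $\nabla Q$ is positive semidefinite, so almost everywhere
$$\operatorname{div}W(U)=\operatorname{tr}\{\nabla Q(y)\nabla T(y)^{-1}\}\ge0.$$
Let $\psi$ be a smooth, compactly supported, radially nonincreasing cutoff with $\psi(0)=1$. Apply Gaussian integration by parts to $\psi(\cdot/k)W$ and let $k\to\infty$. Monotone and dominated convergence give
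$$\mathbb E\langle Q(y),T(y)\rangle=\mathbb E\operatorname{tr}\{\nabla Q(y)\nabla T(y)^{-1}\}.\tag{9}$$

(i) Since $(\nabla T)^{-1}\succeq I$, the right side of (9) is at least $\mathbb E\operatorname{tr}\nabla Q(y)$. By Stein's identity, this equals $\mathbb E\langle Q(y),\xi\rangle$. As $\mathbb E\|T(y)\|^2=\mathbb E\|\xi\|^2=n$, it follows that
$$\|Q(y)-T(y)\|_{L^2}\le\|Q(y)-\xi\|_{L^2}.$$
The triangle inequality gives the claim.

(ii) Let $T'=T_{\pi'}$ and $M=\nabla T'(\nabla T)^{-1}$. The eigenvalues of $M$ are positive, so $\ln\det M\le\operatorname{tr}M-n$. Lemma A.1 then gives
$$\ln\frac1q\ge\ln\frac{f_\pi}{f_{\pi'}}\ge\frac{\|T'\|^2-\|T\|^2}2+n-\operatorname{tr}M.$$
By (9) with $Q=T'$, the right side has expectation $\frac12\mathbb E\|T'(y)-T(y)\|^2$. $\square$

### A.3 Proof of Theorem 4.1

Take $a=\mathbb E\min(\|\xi\|,r)$. This minimum is a $\max(1,\sqrt{\epsilon_N})$-Lipschitz function of $N$ independent standard normal variables. Hence
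$$\mathbb EH(\|\xi\|,r)\le\Gamma':=\Gamma(\epsilon_N)+\max(1,\epsilon_N).\tag{10}$$
For $T=\nabla V\in\mathcal T$, define
$$J(T,\mu)=\mathbb E\Big[\Big(\|T(\mu+\xi)-\xi\|+\sqrt{H(\|T(\mu+\xi)\|,r)}\Big)^2\Big].$$
By Proposition A.1, the regularizer $V^a$ has $\rho_S(\mu)\le J(T,\mu)$. Let $\beta(\mu)$ be the right side of (4). It suffices to find $T\in\mathcal T$ with $J(T,\mu)\le\beta(\mu)$ for all $\mu$.

By the Arzelà–Ascoli theorem, a sequence in $\mathcal T$ that is bounded at one point has a subsequence converging locally uniformly to a member of $\mathcal T$. Along that subsequence $J(\cdot,\mu)$ converges, by dominated convergence.

**Step 1: the bound holds on average.** Fix $\mu_1,\dots,\mu_K$, and draw $\mu$ from a distribution $\pi$ on these points, independently of $(\xi,r)$. Let $j(\mu)$ attain the minimum in (4). It exists because $w_j\to0$ when the family is infinite.

Let $q_j$ be the probability that $j(\mu)=j$, and let $\pi^j$ be the corresponding conditional distribution of $\mu$. Conditionally on this event, apply Proposition A.2 to $\pi^j$, taking $Q$ to be the $j$th residual map and $\pi'=\pi\ge q_j\pi^j$. Averaging over $j$, and using $\sum q_j\ln(1/q_j)\le\sum q_j\ln(1/w_j)$, we get
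$$\|T_\pi(y)-\xi\|_{L^2}\le2\{\mathbb E\rho_{j(\mu)}(\mu)\}^{1/2}+\{2\,\mathbb E\ln(1/w_{j(\mu)})\}^{1/2}.$$

The pair $(\|T_\pi(y)\|,r)$ has the same distribution as $(\|\xi\|,r)$, so (10) applies to it. Minkowski's inequality and the bound $(\sum_it_i)^2\le\sum_ic_it_i^2$ now give
$$\sum_i\pi_i\,E_i(\pi)\le0,\qquad\text{where }E_i(\pi)=J(T_\pi,\mu_i)-\beta(\mu_i).\tag{11}$$

**Step 2: the bound holds on a finite set.** We have $\|T_\pi(0)\|\le\sqrt n+\mathbb E\|y\|$, which is bounded over the simplex. If $\pi^{(k)}\to\pi$, every subsequential limit of $T_{\pi^{(k)}}$ pushes $f_\pi$ forward to $\varphi$, and so equals $T_\pi$. Each $E_i$ is therefore continuous.

Following Nash's argument for the existence of equilibria, apply Brouwer's theorem to the map
$$\pi_i\mapsto\frac{\pi_i+E_i(\pi)_+}{1+\sum_kE_k(\pi)_+}.$$
At a fixed point, $E_i(\pi)_+=\pi_i\sum_kE_k(\pi)_+$ for every $i$. If the sum were positive, then $E_i(\pi)>0$ throughout the support of $\pi$, contradicting (11). Hence $J(T_\pi,\mu_i)\le\beta(\mu_i)$ for all $i\le K$.

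**Step 3: the bound holds everywhere.** Take a dense sequence $(\mu_i)$, and let $T_K$ be the map from Step 2 for its first $K$ points. The inequality at $\mu_1$ bounds $\|T_K(\mu_1)\|$ uniformly in $K$. A subsequential limit $T\in\mathcal T$ then satisfies $J(T,\mu_i)\le\beta(\mu_i)$ for all $i$. Both $J(T,\cdot)$ and $\rho_j$ are continuous, so for each $j$ the corresponding inequality extends to every $\mu$. $\square$

### A.4 Proof of Theorem 4.2

If $\mathcal R$ is not coercive, it is nonincreasing along some direction $v\ne0$. Then $\mathcal R-\delta\langle v,\cdot\rangle$ has no minimizer for any $\delta>0$. For functions without a minimizer, the bounds below hold at every $\mu$ in (i) and for every prior in (ii), uniformly in $\delta$. Lemma A.2 transfers them to $\mathcal R$.

We may therefore assume that the set $M$ of global minimizers is bounded or empty. If $B(y,r)$ misses $M$, every solution of (2) lies on the boundary of the ball. The solution set is convex, so it is then a single point.

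(i) Condition on $r$ and $\|\xi\|=m$, and suppose that $B(\mu,m+r)$ misses $M$. We claim that
$$\mathbb E[\|\hat x-\mu\|^2\mid m,r]\ge h(m,r).\tag{12}$$
For $m\ge r$ this follows from the triangle inequality, so let $m<r$.

Approximate $\mathcal R$ by mollifying it and adding $\|x\|^2/k$. For large $k$ the approximations have no critical point in $B(\mu,m+r)$, since a limit of such points would belong to $M$. By Lemma A.2, it suffices to prove (12) when $\mathcal R$ is smooth and has no critical point in that ball.

For $y\in B(\mu,m)$, the solution is characterized by
$$u:=y-\hat x=\lambda\nabla\mathcal R(\hat x),\qquad\|u\|=r,\qquad\lambda>0.$$
Let $A=(I+\lambda\nabla^2\mathcal R(\hat x))^{-1}$, so that $0\prec A\preceq I$. Since $u^TAu>0$, the implicit function theorem applies and gives
$$\frac{\partial\hat x}{\partial y}=A+\frac{Auu^T(I-A)}{u^TAu},\qquad\operatorname{div}\hat x=\operatorname{tr}A+\frac{u^T(I-A)Au}{u^TAu}\ge0.$$
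The divergence theorem on $B(\mu,m)$ yields $\mathbb E[\langle\xi,\hat x-\mu\rangle\mid m,r]\ge0$. As $\|\hat x-\mu\|^2=r^2-m^2+2\langle\xi,\hat x-\mu\rangle$, this proves (12).

Consequently,
$$\rho_S(\mu)\ge\mathbb E\big[h(\|\xi\|,r)\,\mathbf 1\{\|\xi\|+r<\operatorname{dist}(\mu,M)\}\big],$$
and the right side tends to $\Gamma(\epsilon_N)$ as $\|\mu\|\to\infty$.

(ii) Draw $\mu\sim\mathcal N(0,t^2I)$, and let $\Omega$ be the event that $B(y,r)$ misses $M$. Its probability tends to 1 as $t\to\infty$. On $\Omega$, the residual $u=y-\hat x$ is a function of $(y,r)$ with norm $r$. Also $\mathbb E[\xi\mid y,r]=y/(1+t^2)$. The average risk is therefore at least
$$\mathbb E[\mathbf 1_\Omega\|\xi-u\|^2]\ge\mathbb E[\mathbf 1_\Omega(\|\xi\|^2+r^2)]-2\sqrt{\frac{n\,\mathbb Er^2}{1+t^2}}.$$
This tends to $n+\epsilon_N(N-n)$. $\square$

### A.5 Proof of Theorem 4.3

Apply Theorem 4.1, with $c_1=c_2=c_3=3$, to the estimates with $\lambda_j=e^{j/n}$ and weights $w_j=\frac13(1+|j|)^{-2}$, for $j\in\mathbb Z$. Put $L_j=\ln(1/w_j)$. It remains to bound $\min_j(\rho_j+L_j)$.

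Given $\lambda>0$, choose $j$ with $\lambda_j\le\lambda<\lambda_{j+1}$. Then
$$L_j\le\ln3+2\ln\{n(2+|\ln\lambda|)\}.$$
Let $u$ and $u_j$ be the residuals at $\lambda$ and $\lambda_j$, and let $t=\lambda_j/\lambda$. Monotonicity of the subdifferential of the penalty gives $\langle u_j-tu,u-u_j\rangle\ge0$. Hence
$$\|u-u_j\|\le(1-t)\|u\|\le\{\|\xi\|+\ell(\lambda)\}/n,$$
and so $\ell(\lambda_j)\le2\ell(\lambda)+\|\xi\|/n$.

Each $\ell(\lambda_j)$ is 1-Lipschitz in $\xi$, so $\sqrt{\rho_j}\le\mathbb E\ell(\lambda_j)+1$. By a union bound, the variable
$$Z=\sup_j\big\{\mathbb E\ell(\lambda_j)-\ell(\lambda_j)-\sqrt{2L_j}\big\}_+$$
satisfies $P(Z>s)\le e^{-s^2/2}$, and thus $\mathbb EZ^2\le2$. For every outcome and every $\lambda$, the index chosen above satisfies
$$\sqrt{\rho_j}\le2\ell(\lambda)+\|\xi\|/n+\sqrt{2L_j}+Z+1.$$
It follows that
$$\min_j(\rho_j+L_j)\le C\big\{\ell(\lambda)^2+\ln(2+|\ln\lambda|)+\ln n+\|\xi\|^2/n^2+Z^2\big\}.$$
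Take the infimum over $\lambda$, and then the expectation. $\square$

### A.6 Proof of Theorem 4.4

Choose unit vectors $v_i$ that have every unit vector as a subsequential limit. Put $t_i=(i+2)!$ and $\mu_i=t_iv_i$, and define
$$K_i=\operatorname{conv}\big(\{\mu_i\}\cup B(0,2t_{i-1})\big),\qquad\mathcal R(x)=\sum_{i\ge1}i!\,\operatorname{dist}(x,K_i).$$
The sum is locally finite, convex and coercive.

**The SPARSEVA estimate.** Let $O_i$ be orthogonal with $O_ie_1=v_i$, where $e_1$ is the first coordinate vector. Let $K=\{-te_1:t\ge0\}$. We claim that
$$\{\mathcal R(\mu_i+O_iw)-\mathcal R(\mu_i)\}/i!\longrightarrow\operatorname{dist}(w,K)$$
locally uniformly in $w$. Indeed, the terms of index greater than $i$ vanish on $B(\mu_i,t_i)$. Those of smaller index have total Lipschitz constant $o(i!)$. Finally, $O_i^T(K_i-\mu_i)$ contains the segment from $0$ to $-t_ie_1$, and lies in a circular cone about $K$ whose aperture tends to zero.

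Let $w$ minimize $\operatorname{dist}(\cdot,K)$ over $B(\xi,r)$. There are two cases.

- If the ball meets $K$, then $w=-te_1$ with $t^2+2t\xi_1\le r^2-\|\xi\|^2$.
- Otherwise $w$ lies within $\|\xi\|-r$ of $\Pi_K(\xi)$, and $\|\Pi_K(\xi)\|\le|\xi_1|$.

In both cases $\|w\|\le\sqrt{h(\|\xi\|,r)}+2|\xi_1|$. Rotation invariance and Lemma A.2 give the stated bound on $\rho_S$.

**Penalized estimates.** Suppose that a residual map $Q$ has $\limsup_i\rho(\mu_i)<n$. Then the sequence $Q(\mu_i)$ is bounded. Given a unit vector $v$, pass to a subsequence along which $v_i\to v$ and $Q(\mu_i+\cdot)$ converges locally uniformly to a map $Q_v$.

For any $\xi$ and $y'$, monotonicity gives
$$\langle Q(\mu_i+\xi)-Q(y'),\mu_i+\xi-y'\rangle\ge0.$$
Dividing by $t_i$ and passing to the limit, we obtain $\langle Q_v(\xi)-Q(y'),v\rangle\ge0$. Thus every value of $Q_v$ maximizes $\langle\cdot,v\rangle$ over the closed convex hull of the range of $Q$.

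The support function of this hull is therefore finite everywhere, and hence differentiable at some unit vector $v$. For that $v$ the maximizer is unique, so $Q_v$ is constant. Along the corresponding subsequence, $\rho(\mu_i)\to n+\|Q_v\|^2\ge n$, a contradiction. $\square$

### A.7 Proof of Proposition 6.1

Write $\epsilon=\epsilon_N$, $\nu=N-n$, $m=\|\xi\|$ and $Z=r^2-m^2$. Then
$$\Gamma=\mathbb E(m-r)_+^2+\mathbb EZ_+,\qquad\mathbb EZ=\epsilon\nu-n,\qquad\operatorname{Var}Z=2(n+\epsilon^2\nu).$$
Also $\mathbb Em=\sqrt n+O(1)$. For $\epsilon\le1$ we have $\mathbb Er=\sqrt{\epsilon\nu}+O(1)$ and $\operatorname{Var}(m-r)\le2$.

(i) Use $\Gamma\ge\mathbb EZ$.

(ii) Here $\mathbb EZ=o(\sqrt n)$ and $\mathbb E(m-r)^2=O(1)$. The variable $Z/\sqrt{2n}$ is bounded in $L^2$ and tends in distribution to $\mathcal N(0,1)$. Hence $\mathbb EZ_+=(1+o(1))\sqrt{n/\pi}$.

(iii) Put $z=\sqrt{2\omega n\ln n}$. For the choice (8), $\epsilon\nu=n-z$, so
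$$\mathbb E(m-r)^2=(1+o(1))\frac{z^2}{4n}=(1+o(1))\frac\omega2\ln n.$$
With $t=z/(2\omega n)$, the chi-square moment generating function gives
$$\ln\mathbb Ee^{tZ}\le-tz+\frac{\omega nt^2}{1-2t}=-\tfrac12\ln n+o(1).$$
Therefore $\mathbb EZ_+\le t^{-1}\mathbb Ee^{tZ}=o(1)$, which proves the upper bound.

Conversely, suppose that along a subsequence some choice of $\epsilon$ has $\Gamma\le c^2\frac\omega2\ln n$, with $c<1$ fixed. By Jensen's inequality, $\mathbb Em-\mathbb Er\le\sqrt\Gamma$. For any fixed $c'\in(c,1)$ and large $n$, this implies $\epsilon\nu\ge(\mathbb Er)^2\ge n-c'z$.

Since $\mathbb EZ_+$ increases with $\epsilon$, it is at least its value at $\epsilon\nu=n-c'z$. At that value, $Z$ is a sum of independent terms with total variance $(2+o(1))\omega n$, and their third absolute central moments sum to $O(n)$. The Berry–Esseen theorem gives
$$P(Z\ge\sqrt n)\ge n^{-c'^2/2+o(1)}-O(n^{-1/2}).$$
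Thus $\Gamma\ge n^{(1-c'^2)/2+o(1)}$, which contradicts $\Gamma=O(\ln n)$. $\square$
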